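# Infinitely Many Phase Transitions in the Power of Jump Detection with FDR under Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of jumps in a regression curve is determined under false discovery rate (FDR) control, a detected point may be judged correct if a jump lies between the midpoints to its neighboring candidates. This paper studies how powerful any such method can be. We assume an equally spaced design, Gaussian errors with known variance, a known bound on the $s$th derivative of the continuity part, and polynomially many jumps of size of order $(\log n/n)^{s/(2s+1)}$. We construct a random curve for which the best power under uniform asymptotic FDR control at level $\alpha$ is a staircase function of the jump size, with infinitely many steps. Steps can occur only at an explicit sequence of sizes. Their heights solve an extremal problem for point processes that imitate the Poisson process up to a given order, and they rise to $(1-\alpha)/\log(1/\alpha)$. For the worst case over all continuity parts and Poisson-like jump locations, we find the critical jump size, including its constant. The optimal power tends to $(1-\alpha)/\log(1/\alpha)$ as this size is approached from below, and equals one above it. The bounds hold for all procedures, and the attaining procedures use knowledge of the model parameters.

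**Keywords:** False discovery rate; Jump discontinuity; Minimax lower bound; Moment matching; Nonparametric regression; Void probability.

## 1 Introduction

A basic task of jump regression analysis is to decide how many discontinuities an otherwise smooth curve has (Qiu, 2005). When jumps are numerous and small, they cannot all be found. One then tries to find as many as possible while limiting the rate of false findings. This paper asks what fraction can be found in this way.

Suppose that

$$Y_i=f(i/n)+\sigma\varepsilon_i,\quad i=1,\dots,n, \tag{1}$$

where the $\varepsilon_i$ are independent $N(0,1)$, $\sigma$ is known, and

$$f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*H(t-t_j^*),\qquad H(t)=I_{\{t\ge0\}}. \tag{2}$$

Fix an integer $s\ge1$, and let $\mathcal C(L)$ be the set of functions on $\mathbb R$ whose $(s-1)$th derivative is $L$-Lipschitz. Let $\mathcal F$ consist of all curves (2) with $f_{\rm C}\in\mathcal C(L)$. The number, locations and nonzero magnitudes of the jumps are unrestricted.

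Wang et al. (2021) introduced FDR control into this problem with their symmetry-based sample-splitting procedure, SOPS. Following Li et al. (2016), they call a candidate informative if the interval between the midpoints to its neighbors contains a jump. Both papers point out that this notion concerns the number of jumps more than their locations. Neither determines the power that is attainable under it.

Sharp limits are known in related problems. For coordinatewise testing of sparse normal means, there is a single transition from trivial to full power (Arias-Castro and Chen, 2017; Abraham et al., 2024). Somewhat weaker signals can still be detected collectively (Ingster, 1997; Donoho and Jin, 2004), and their proportion can be estimated (Cai et al., 2007). Spector and Janson (2022) optimized discoveries of disjoint regions under Bayesian FDR control. The closest lower bound is that of Davis and Walther (2026) for piecewise constant means. It concerns finding all of a collection of change-points with intervals of restricted length, and does not give the optimal fraction of discoveries.

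We show that the midpoint definition leads to a different picture. Even if jumps are too small to be located, a regular grid of candidates makes many true discoveries, provided that the jumps are not clustered. To keep its FDR under control, a procedure must rule out clustering from the data. The data reveal the correlations of the jump locations only up to some order $k$, which increases without bound as the jump size approaches the size needed for localization. For a specific random curve, we prove that the optimal power depends on the jump size only through $k$, and that it takes infinitely many values.

We also show that the critical size and the limiting power $(1-\alpha)/\log(1/\alpha)$ are sharp in the worst case over all continuity parts and Poisson-like jump locations. Consider $\alpha=0.2$, the level used by Wang et al. (2021). Below the critical size, a procedure that controls FDR and has densely spaced candidates has power at most $0.2$ in our example. Near the critical size this can be improved to almost $0.497$, and no further.

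The paper proceeds as follows. Section 2 defines the problem and the power levels. Section 3 presents the example, and Section 4 treats arbitrary continuity parts. Section 5 contains some remarks. All proofs are in the Supplementary Material that follows it.

## 2 Power of jump detection with FDR under control

### 2.1 Definition of false discoveries and power

A procedure reports candidates $0<\tau_1<\dots<\tau_{\bar J}<1$ and selects some of them. With $\tau_0=0$ and $\tau_{\bar J+1}=1$, the *cell* of $\tau_j$ is $[(\tau_{j-1}+\tau_j)/2,(\tau_j+\tau_{j+1})/2)$. If $R$ cells are selected and $W$ of them contain a jump, put

$$\mathrm{FDP}=\frac{R-W}{R\vee1},\qquad \mathrm{TPP}=\frac{W}{J^*\vee1}.$$

The FDR and the *power* are the expectations of these quantities. Fix $\alpha\in(0,1)$. A procedure is *valid* if

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb E_f\,\mathrm{FDP}\le\alpha .$$

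Procedures may be randomized, and may depend on $\alpha,\sigma,s,L$ and on the parameters $\theta,r$ introduced next.

Call $g\in\mathcal C(1)$ a *ramp* if it equals $0$ near $-\infty$ and $1/2$ near $+\infty$. Define

$$D=\inf\{\|H-2g\|_{L^2(\mathbb R)}:g\text{ is a ramp}\}.$$

This is a positive constant depending only on $s$; for $s=1$, $D^2=1/24$. For $\theta\in(0,1)$ and $r>0$, let

$$M=n^{1/(2s+1)},\quad J=M^\theta,\quad \beta=1-\theta,\quad
\delta=L^{\frac1{2s+1}}\Big(\frac{2r\sigma^2\log M}{D^2n}\Big)^{\frac s{2s+1}}. \tag{3}$$

Power will be evaluated at curves with about $J$ jumps of size $\delta$ or more. The associated bandwidth is $h=(\delta/L)^{1/s}=M^{-1+o(1)}$. The associated signal strength is

$$\mu=D\delta\sqrt{nh}/\sigma=\sqrt{2r\log M}.$$

For bandwidths of order $(\log n/n)^{1/(2s+1)}$, the strong signals in Assumption 1 of Wang et al. (2021) correspond to $r\to\infty$.

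### 2.2 The power levels

For $k\ge1$, let $\mathcal Q_k$ be the set of stationary point processes on $\mathbb R$ whose factorial moment measures of orders $1,\dots,k$ are Lebesgue measures, as for the unit Poisson process. For $Q\in\mathcal Q_k$, let $v_Q(x)$ be the probability that an interval of length $x$ is empty. This function is nonincreasing and $1$-Lipschitz, with $v_Q(0)=1$.

Put $\lambda(x)=(1-e^{-x})/x$ and $\lambda(0)=1$. A grid of spacing $x$ has power $\lambda(x)$ against Poisson jumps, and FDR $v_Q(x)$ against jumps drawn from $Q$. Allowing a random spacing leads to

$$\pi_k=\sup\Big\{\int\lambda\,dw:\ \int v_Q\,dw\le\alpha\ \text{ for all }Q\in\mathcal Q_k\Big\}, \tag{4}$$

where $w$ ranges over measures on $[0,\infty)$ of mass at most one.

**Proposition 1.** *Let $\pi_\infty=(1-\alpha)/\log(1/\alpha)$.*

*(i) We have $\alpha=\pi_1<\pi_2\le\pi_3\le\cdots$, with $\pi_k<\pi_\infty$ for every $k$ and $\pi_k\to\pi_\infty$. In particular, the sequence increases strictly infinitely often.*

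*(ii) We have $\pi_{2l}\ge\lambda(x_l)$, where $x_l>0$ solves $\sum_{j=0}^lx^j/j!=1/\alpha$.*

*(iii) For fixed $k\ge2$, $\pi_k=\alpha^{1/\lfloor k/2\rfloor+o(1)}$ as $\alpha\to0$.*

For $\alpha=0.2$, this gives $\pi_2\ge0.245$, $\pi_4\ge0.432$, $\pi_6\ge0.479$ and $\pi_\infty\approx0.497$.

## 3 An example with infinitely many phase transitions

### 3.1 Proposed example

Let $A=\log\log n$. By a diagonal argument, there are ramps $g_n$, constant on each side of $[-A,A]$, such that $\psi_n=H-2g_n$ satisfies

$$\mu_n^2:=\sigma^{-2}\delta^2\sum_{j\in\mathbb Z}\psi_n\{j/(nh)\}^2\sim\mu^2 .$$

Put $n_0=2\lceil Anh\rceil+1$ and $c_i=in_0/n$ for $1\le i<\lfloor n/n_0\rfloor$. The half-open intervals of length $n_0/n$ centered at the $c_i$ are called *slots*. Let $\rho=Jn_0/n=M^{-\beta+o(1)}$, and let the $\xi_i$ be independent Bernoulli$(\rho)$ variables. Our example is

$$f_\xi(t)=\delta\sum_i\Big\{(1-2\xi_i)\,g_n\Big(\frac{t-c_i}h\Big)+\xi_iH(t-c_i)\Big\}. \tag{5}$$

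The curve rises by $\delta/2$ in every slot. It does so smoothly if $\xi_i=0$, and by a partly cancelled jump of size $\delta$ if $\xi_i=1$. Since $\delta/h^s=L$, every $f_\xi$ belongs to $\mathcal F$.

### 3.2 Method construction

The following construction applies to any consecutive slots of common length $\rho/J$ that cover $(0,1)$ apart from end pieces of length $O(1/J)$. Fix $b>0$ and an integer $d$, and put $T=bd$. Group $m=\lfloor b/\rho\rfloor$ consecutive slots into a *bin*, and $d$ consecutive bins into a *block*. There are $B\sim J/T$ complete blocks.

Suppose that each slot has a score $X_i$ estimating whether it contains a jump. For $e\in\{0,1,\dots\}^d$ with $1\le|e|\le k$, define

$$U_e(X)=\frac1B\sum_{\text{blocks}}\ \sum X_{i_1}\cdots X_{i_{|e|}},\qquad \Delta(X)=\max_{1\le|e|\le k}|U_e(X)-b^{|e|}|.$$

The inner sum is over all ordered lists of distinct slots that begin with $e_1$ slots from the first bin of the block, continue with $e_2$ from the second, and so on. Thus $U_e$ estimates a joint factorial moment of the bin counts, whose Poisson value is $b^{|e|}$.

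The procedure has two steps.

- **Check.** Make no discovery unless $\Delta(X)\le\gamma$, where $\gamma$ is a small constant.
- **Grid.** Independently of the data, draw $x$ from a measure $w$ that is nearly optimal in (4), and make no discovery with the remaining probability. Report and select all points in $(0,1)$ of a uniformly shifted grid of spacing $x/J$.

The scores for (5) are given in Section S.5, where the check is applied to two sequences of scores.

### 3.3 Theoretical justifications

Define the decreasing function

$$\eta(r)=\begin{cases}\beta-2r,&0<r\le\beta/3,\\ (\beta-r)^2/(4r),&\beta/3<r<\beta.\end{cases}$$

**Theorem 1.** *Let $0<r<\beta$ and $k\ge1$. Let the power be computed under (1) with the random curve (5).*

*(i) If $\theta<(k+1)\eta(r)$, every valid procedure has $\limsup_n\mathbb E\,\mathrm{TPP}\le\pi_k$.*

*(ii) If $\theta>k\eta(r)$, then for every $\epsilon>0$ some valid procedure has $\liminf_n\mathbb E\,\mathrm{TPP}\ge\pi_k-\epsilon$.*

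The optimal power is therefore exactly $\pi_k$ when $k<\theta/\eta(r)<k+1$. It equals $\alpha$ whenever $\theta<2\eta(r)$, since power $\alpha$ is obtained by selecting a very fine grid with probability $\alpha$. For $k\ge3\theta/\beta$, the $k$th plateau starts at

$$r_k=\big(\sqrt{\beta+\theta/k}-\sqrt{\theta/k}\big)^2 .$$

These points increase to $\beta$. By Proposition 1, the optimal power has a strict upward step at infinitely many of them. For $\theta<1/2$, the equation $\eta(r)=\theta$ is the Ingster–Donoho–Jin detection boundary, and crossing it does not change the power.

**Corollary 1.** *Let $r<\beta$. If the cells of a valid procedure have lengths bounded by a sequence that is $o(1/J)$, then its power under (5) is at most $\alpha+o(1)$.*

The condition on the cells holds for SOPS when its candidate search is run to exhaustion with a bandwidth that is $o(1/J)$.

## 4 Jump detection with an arbitrary continuity part

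### 4.1 Method construction

The scores for Theorem 1 use the form of (5). For general curves we use slots of length $A^2h$ and a small pilot share of the data. The pilot chooses a position and a sign in each slot, and the remaining data give an independent Gaussian statistic for a jump there. For $r>\beta$, we apply the procedure of Benjamini and Hochberg (1995) to these statistics. For $r<\beta$, we convert them to scores and proceed as in Section 3.2. Details are in Section S.6.

### 4.2 Theoretical justifications

**Assumption 1** (*Scattered jumps*). The curves $f_n\in\mathcal F$ have $|\delta_j^*|\ge\delta$ for all $j$. Let $U$ be uniform on $(0,1)$. For any disjoint bounded intervals $I_1,\dots,I_d$, all joint moments of the counts $\#\{j:J(t_j^*-U)\in I_l\}$ converge to those of independent Poisson variables with means $|I_l|$.

This is the typical behavior of about $J$ independent uniform locations. Let $\Pi(r)$ be the supremum, over valid procedures, of the infimum of $\liminf_n\mathbb E_{f_n}\mathrm{TPP}$ over all sequences satisfying Assumption 1. Validity is still required over all of $\mathcal F$.

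**Theorem 2.** *Under (1) and (3), the following statements hold.*

*(i) If $r<\beta$, $k\ge1$ and $\theta<(k+1)\eta(r)$, then $\Pi(r)\le\pi_k$.*

*(ii) For every $k\ge1$, there is $r_k'<\beta$ such that $\Pi(r)\ge\pi_k$ for $r>r_k'$.*

*(iii) If $r>\beta$, then $\Pi(r)=1$.*

*Consequently, $\Pi(r)<\pi_\infty$ for all $r<\beta$, and $\lim_{r\uparrow\beta}\Pi(r)=\pi_\infty=(1-\alpha)/\log(1/\alpha)$.*

For a Lipschitz continuity part, for instance, the critical jump size is $\{16(1-\theta)L\sigma^2\log n/n\}^{1/3}$.

## 5 Concluding Remarks

Under the midpoint definition, a substantial fraction of the jumps can be discovered even when they are too small to be located. In our example, the size of that fraction is determined by how many orders of clustering the data can exclude. The upper bounds on power use only the disjointness of the selected cells. They therefore apply to every method that reports disjoint intervals.

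Several questions remain. We have not treated the transition points themselves, or shown that $\pi_k<\pi_{k+1}$ for every $k$. Theorem 2 determines the critical size and the limit $\pi_\infty$, but not the exact worst-case power at each $r<\beta$. The attaining procedures serve to prove sharpness, and adaptation to unknown parameters is not addressed.

## Supplementary Material

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $(K)_j$ is a falling factorial. Constants $C$ do not depend on $n$ or $f$. We write $\eta=\eta(r)$.

### S.1 Two auxiliary lemmas

The first lemma uses the projection argument of optimal recovery (Donoho, 1994).

**Lemma 1.** *We have $0<D<\infty$. There is a unit vector $(\kappa_j)_{|j|\le Anh}$ such that $\Gamma=\sigma^{-1}\sup_{g\in\mathcal C(L)}\sum_j\kappa_jg(j/n)$ is finite and*

$$\sigma^{-1}\delta\sum_{j\ge0}\kappa_j-2\Gamma\ge\{1-o(1)\}\mu .$$

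*Proof.* We use a compactness property. Suppose that a sequence in $\mathcal C(1)$ has bounded $L^2[0,1]$ norms, or bounded Riemann-sum versions of these norms with mesh tending to zero. Then a subsequence converges locally uniformly, together with $s-1$ derivatives, to a member of $\mathcal C(1)$. This follows from Taylor's formula, the equivalence of norms on polynomials of degree less than $s$, and the Arzelà–Ascoli theorem.

Ramps exist, so $D<\infty$. If $D=0$, a limit of ramps would be continuous and equal to $H/2$ almost everywhere, which is impossible.

Next, $\|H-2g\|_2\ge D$ for every $g\in\mathcal C(1)$. Indeed, suppose $\psi=H-2g\in L^2$. Applying compactness to translates shows that $\psi,\dots,\psi^{(s-1)}$ vanish at $\pm\infty$. Multiply $\psi$ by a smooth cutoff of fixed shape that falls from one to zero on $a\le|t|\le a+1$. The result is $H-2g_a$, where $g_a\in\mathcal C(c_a^s)$ and $c_a\to1$ as $a\to\infty$. Since $g_a(\cdot/c_a)$ is a ramp, $D^2\le c_a\|\psi\|_2^2$, which proves the claim.

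Project the vector $(\delta H(j))_{|j|\le Anh}$ onto the closed convex set $\{(2g(j/n))_j:g\in\mathcal C(L)\}$. The squared distance, divided by $nh\delta^2$, is a Riemann sum of $(H-2\tilde g_n)^2$ over $[-A,A]$ for some $\tilde g_n\in\mathcal C(1)$. By compactness and the preceding paragraph, its lower limit is at least $D^2$. Take $\kappa$ to be the normalized residual and apply the projection inequality. ∎

For a law $\nu$ of a count vector $K=(K_1,\dots,K_d)$, write

$$\mathfrak m(\nu)=\Big(\mathbb E_\nu\prod_j(K_j)_{e_j}\Big)_{1\le|e|\le k},\qquad \mathfrak m_*=(b^{|e|})_{1\le|e|\le k}.$$

Define the *tiled process* $Q_\nu$ as follows. Divide $\mathbb R$ into blocks of $d$ bins of length $b$. Draw the bin counts from $\nu$, independently between blocks, and place the points independently and uniformly in their bins. Finally, apply a uniform shift. If $\mathfrak m(\nu)=\mathfrak m_*$, all factorial moment densities of order at most $k$ equal one, so $Q_\nu\in\mathcal Q_k$. For $k=2$ this device is due to Baddeley and Silverman (1984).

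**Lemma 2.** *Given $b,d,k$ and $\gamma_1\in(0,1)$, there are $\gamma_0>0$ and a finite set of count vectors with the following property. If $\mathfrak m(\nu)$ and $\mathfrak m'$ are both within $\gamma_0$ of $\mathfrak m_*$ in maximum norm, then $\mathfrak m\{(1-\gamma_1)\nu+\gamma_1\nu'\}=\mathfrak m'$ for some law $\nu'$ on that set.*

*Proof.* The point $\mathfrak m_*$ is interior to the convex hull of the moment vectors of point masses. Otherwise, separation would give a nonzero polynomial that is nonnegative on $\{0,1,\dots\}^d$ and has nonpositive mean under independent Poisson$(b)$ counts. This is impossible because that law has full support.

Hence a ball around $\mathfrak m_*$ lies in the convex hull of finitely many such vectors. The required value of $\mathfrak m(\nu')$ is within $2\gamma_0/\gamma_1$ of $\mathfrak m_*$, so it lies in this ball for small $\gamma_0$. ∎

### S.2 Proof of Proposition 1

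Monotonicity follows from $\mathcal Q_{k+1}\subset\mathcal Q_k$. Mass $\alpha$ at zero is feasible in (4), so $\pi_1\ge\alpha$. A process that is Poisson of rate $1/c$ with probability $c$, and empty otherwise, lies in $\mathcal Q_1$ and has $v_Q\ge1-c$. Letting $c\to0$ gives $\pi_1=\alpha$.

For (ii) we use the classical Christoffel bound; see Peled et al. (2011) for its use with $k$-wise independent bits. Let $Q\in\mathcal Q_{2l}$, and let $K$ be its count in an interval of length $x$. The Charlier polynomials $P_j$, normalized by $P_j(0)=1$, satisfy $\mathbb EP_i(K)P_j(K)=I_{\{i=j\}}j!/x^j$ for $i,j\le l$. For $P=\sum_{j\le l}P_jx^j/j!$ this gives

$$v_Q(x)\le\frac{\mathbb EP(K)^2}{P(0)^2}=\Big(\sum_{j\le l}\frac{x^j}{j!}\Big)^{-1}.$$

Thus unit mass at $x_l$ is feasible, proving (ii). Since $\lambda(x)>1/(1+x)$ for $x>0$, we get $\pi_2>\alpha$. Since $x_l\to\log(1/\alpha)$, we get $\lim_k\pi_k\ge\pi_\infty$.

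To prove $\pi_k<\pi_\infty$, take $b=d=1$. Add $c(-1)^j\binom{k+1}{j}$ to the Poisson$(1)$ probability of $j$, for $0\le j\le k+1$ and a small $c>0$. The generating function changes by $c(1-z)^{k+1}$, so the tiled process $Q$ lies in $\mathcal Q_k$. A piece of length $a$ in one block is empty with probability $e^{-a}+ca^{k+1}$. Hence $v_Q(x)>e^{-x}$ for all $x>0$.

The supremum in (4) is attained at some $w$, by vague compactness and because $\lambda$ vanishes at infinity. If $w$ is concentrated at zero, then $\pi_k\le\alpha<\pi_\infty$. Otherwise $\int e^{-x}dw<\alpha$, and Hölder's inequality gives

$$\pi_k=\int_0^1\!\!\int e^{-xy}\,dw(x)\,dy\le\int_0^1\Big(\int e^{-x}dw\Big)^ydy<\int_0^1\alpha^y\,dy=\pi_\infty .$$

This completes (i).

For (iii), put $l=\lfloor k/2\rfloor$. The lower bound follows from (ii) and $x_l\le(l!/\alpha)^{1/l}$. For the upper bound, we construct a count with $k$ Poisson$(T)$ moments and mass of order $T^{-l}$ at zero. Peled et al. (2011) obtained this order in the binomial case.

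Let $T$ be a large integer and $z=(K-T)/\sqrt T$. Add mass $cT^{-l}$ to the Poisson$(T)$ law at each of $0$ and $2T$. This changes each moment of $z$ of order $0,\dots,k$ by at most $2c$. Cancel these changes by multiplying the Poisson probabilities on $\{|z|\le1\}$ by $1+P(z)$, with $\deg P\le k$. The Poisson matrix $(\mathbb Ez^{i+j}I_{\{|z|\le1\}})_{0\le i,j\le k}$ has a positive definite limit. Thus $P$ exists, and $|P|\le1$ on $[-1,1]$ if $c$ is a small constant.

Tile with $d=1$ and $b=T\ge2x$, where $T\asymp x$. This gives $Q\in\mathcal Q_k$ with $v_Q(x)\ge c'x^{-l}$, for any given $x\ge1$. Every feasible $w$ therefore has $w([0,x])\le C\alpha x^l$ for $x\ge1$. Since $\lambda(x)\le1\wedge x^{-1}$,

$$\pi_k\le\int_1^\infty(1\wedge C\alpha y^l)\,y^{-2}\,dy=\alpha^{1/l+o(1)}.\qquad∎$$

### S.3 Proofs of Theorem 1(i) and Corollary 1

We compare (5) with priors whose low-order moments match it, in the manner of Lepski et al. (1999). Let $f_0$ be (5) with all $\xi_i=0$. Then $f_\xi-f_0=\delta\sum_i\xi_i\psi_n\{(\cdot-c_i)/h\}$, and the summands have disjoint supports. Projecting $Y-f_0$ onto them gives sufficient statistics $Z_i$. Given $\xi$, they are independent $N(\mu_n\xi_i,1)$.

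A *block prior* draws the bin counts of the complete blocks independently from a law $\nu_n$, and then chooses the occupied slots uniformly within each bin. Leftover slots are independent Bernoulli$(\rho)$. The prior in (5) is the block prior with independent binomial counts.

**Lemma 3.** *Suppose that the counts of a block prior are bounded by a constant. Suppose also that $\mathbb E\prod_{i\in S}\xi_i=\rho^{|S|}$ for all sets $S$ of at most $j$ slots in a block, where $j\ge0$. Then the law of the $Z_i$ in one block has $\chi^2$-divergence at most $M^{-(j+1)\eta+o(1)}$ from its law under (5).*

*Proof.* Put $\phi_1=\phi(\cdot-\mu_n)$, $\bar\phi=(1-\rho)\phi+\rho\phi_1$ and $\mathcal I=\int(\phi_1-\phi)^2/\bar\phi$. The likelihood ratio is

$$\mathbb E_\xi\prod_i\Big\{1+(\xi_i-\rho)\frac{\phi_1-\phi}{\bar\phi}(Z_i)\Big\}.$$

Its expansion is orthogonal under (5), so

$$\chi^2=\sum_{|S|>j}\Big\{\mathbb E\prod_{i\in S}(\xi_i-\rho)\Big\}^2\mathcal I^{|S|}\le\sum_{l>j}(C\rho\mathcal I)^l.$$

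For the inequality, bounded counts give $\mathbb E\prod_{i\in S}\xi_i\le(C\rho)^{|S|}$ for every $S$, and there are at most $(T/\rho)^l$ sets of size $l$.

It remains to show that $\rho\mathcal I\le M^{-\eta+o(1)}$. Splitting $\int\phi_1^2/\bar\phi$ at $t$ gives

$$\rho\mathcal I\le2\rho+2\rho e^{\mu_n^2}\Phi(t-2\mu_n)+\Phi(\mu_n-t).$$

If $r\le\beta/3$, take $t=\infty$. Otherwise take $t=\mu(\beta+r)/(2r)\in(\mu,2\mu)$. The last two terms then have exponents $-\beta+2r-(3r-\beta)^2/(4r)$ and $-(\beta-r)^2/(4r)$, both equal to $-\eta$. Finally, $\eta\le\beta$ takes care of the first term. ∎

Let $\mathcal D$ denote the data together with the randomization of the procedure. For an interval $I$ inside a complete block, let $p_n(I)$ be the prior probability that some bin meeting $I$ contains a jump.

**Lemma 4.** *Under a block prior with $\mathbb E|K|^2=O(1)$, every procedure satisfies*

$$\mathbb E(W\mid\mathcal D)\le\sum_Ip_n(I)+2J/T+\mathcal E_n,\qquad \mathcal E_n\ge0,\quad\mathbb E\,\mathcal E_n=o(J).$$

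*The sum is over the selected cells that lie inside a complete block.*

*Proof.* Apply Lemma 3 with $j=0$ to each fixed count vector. The conditional laws of a block's data, given any two fixed count vectors, have total variation distance $o(1)$. By uniform integrability,

$$\mathbb E\sum_{K}|K|\,\big|\Pr(K\mid\mathcal D)-\nu_n(K)\big|\to0 .$$

Within a block, bound the number of true discoveries by the smaller of $|K|$ and the number of selected cells that meet an occupied bin. Given $\mathcal D$, this bound is a function of $K$. Replacing its posterior mean by its prior mean costs at most the displayed sum, and these costs total $o(J)$ in expectation.

At most $B+1\le2J/T$ cells cross a block boundary. The expected number of jumps outside the complete blocks is $O(1)$. ∎

Now fix a valid procedure and $\epsilon>0$. Let $x_1,\dots,x_R$ be the lengths of the selected cells multiplied by $J$. Let $\omega$ be their empirical distribution and $\bar x$ their mean. Disjointness gives $R\bar x\le J$. Under (5), define

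$$w_n=\mathbb E\big[\omega\,I_{\{R\ge\epsilon J\}}\big].$$

Since $\int x\,dw_n\le1/\epsilon$, there is a subsequence along which the power tends to its upper limit and $w_n$ converges weakly to some $w$. Neither $w_n$ nor $w$ depends on $b$ or $d$.

*Step 1: the limiting power is at most $\int\lambda\,dw+\epsilon$.* Under (5), $\mathbb E|J^*/J-1|\to0$, so TPP and $W/J$ differ by $o(1)$ in mean. For a cell of length $x/J$ inside a block and large $n$,

$$p_n(I)\le1-e^{-x-3b}\le(x+3b)\lambda(x).$$

As $\lambda$ is decreasing, Chebyshev's sum inequality gives

$$\sum_Ip_n(I)\le R(\bar x+3b)\int\lambda\,d\omega .$$

If $\bar x\ge\sqrt b$, this is at most $J(\int\lambda\,d\omega+3\sqrt b)$. If $\bar x<\sqrt b$, then $\mathrm{TPP}\le1\le\int\lambda\,d\omega+\sqrt b$. If $R<\epsilon J$, then $W/J\le\epsilon$. Lemma 4 now yields

$$\mathbb E\,\mathrm{TPP}\le\int\lambda\,dw_n+\epsilon+3\sqrt b+2/T+o(1).$$

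Let $n\to\infty$, and then $b\to0$ and $T\to\infty$.

*Step 2: $w$ is feasible in (4).* Fix $Q\in\mathcal Q_k$ and $\gamma_1\in(0,1)$. Take the counts of $Q$ in $d$ consecutive intervals of length $b$, and replace the count vector by zero when its total exceeds a large constant. For a sufficiently large constant, this changes the law by at most $\gamma_1$ in total variation and its moments by at most the $\gamma_0$ of Lemma 2.

Apply that lemma with the binomial moments $\mathfrak m'_e=\prod_j(m)_{e_j}\rho^{e_j}$, which tend to $b^{|e|}$. We obtain laws $\nu_n$ with uniformly bounded support and moments $\mathfrak m'$. They are within $2\gamma_1$ in total variation of the count law of $Q$.

The corresponding block prior has $\mathbb E\prod_{i\in S}\xi_i=\rho^{|S|}$ for $|S|\le k$. By Lemma 3 and independence of blocks, the $\chi^2$-divergence of its data law from that under (5) is at most

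$$\big(1+M^{-(k+1)\eta+o(1)}\big)^B-1\to0,$$

because $\theta<(k+1)\eta$.

Under this prior, a cell of length $x/J$ inside a block has $p_n(I)\le1-v_Q(x)+3b+2\gamma_1$. By Lemma 4, the FDR averaged over this prior is at least

$$\mathbb E\Big[I_{\{R\ge\epsilon J\}}\int v_Q\,d\omega\Big]-3b-2\gamma_1-\frac2{\epsilon T}-o(1).$$

The two data laws have total variation distance $o(1)$, so the expectation equals $\int v_Q\,dw_n+o(1)$. The prior is supported on $\mathcal F$, so validity implies

$$\int v_Q\,dw\le\alpha+3b+2\gamma_1+2/(\epsilon T).$$

Letting $\gamma_1\to0$, $b\to0$ and $T\to\infty$ proves feasibility.

The two steps bound the limiting power by $\pi_k+\epsilon$, which proves Theorem 1(i). For Corollary 1, choose any $k$ with $\theta<(k+1)\eta$. The measure $w$ is then concentrated at zero, so feasibility gives $\int\lambda\,dw\le\alpha$. ∎

### S.4 Analysis of the check and the grid

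Call the scores *regular* if they are independent, their means $a_i$ are nonnegative, and

$$\mathbb EX_i^2\le V(a_i+\rho)\quad\text{for a sequence }V\ge1\text{ with }V^k=o(J). \tag{6}$$

**Lemma 5.** *For regular scores, $\Delta(X)-\Delta(a)=o_P\{1+\Delta(a)\}$, uniformly over all distributions satisfying (6) with a given $V$.*

*Proof.* We have $\mathbb EU_e(X)=U_e(a)$. Put $\Lambda=1+\sum_eU_e(a)\le C\{1+\Delta(a)\}$, and let $S$ be the largest block total of the $a_i$.

From (6), $a_i\le2V$. In the block with total $S$, the sum of $a_{i_1}\cdots a_{i_k}$ over distinct slots is at least $(S-2kV)_+^k$ and at most $CB\Lambda$. Hence $V+S\le C(B\Lambda)^{1/k}$.

Two products in $U_e(X)$ are independent unless their lists share $j\ge1$ slots. In that case their covariance is at most

$$V^j\prod_{\text{first list}}(a_i+\rho)\prod_{\text{second list only}}a_i .$$

Summing over the second list gives a factor of at most $CV(V+S)^{k-1}$. Summing over the first list and over blocks gives at most $CB\Lambda$, since $m\rho\le b$. Therefore

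$$\operatorname{Var}U_e(X)\le CB^{-1}\Lambda V(B\Lambda)^{(k-1)/k}\le C\Lambda^2V/B^{1/k}=o(\Lambda^2).\qquad∎$$

**Lemma 6.** *Given $k$ and $\epsilon>0$, there are $b,d,\gamma_0$ and a measure $w$ of mass at most one, compactly supported in $(0,\infty)$, with $\int\lambda\,dw\ge\pi_k-\epsilon$ and the following property. For all large $n$, the grid step has FDR at most $\alpha$ at every curve admitting slot weights $p_i\in[0,1]$ that vanish on slots without jumps and satisfy $\Delta(p)\le\gamma_0$.*

*Proof.* Take a nearly optimal measure in (4). Translate it slightly to the right, restrict it to a large compact set, and reduce its mass slightly. This gives $w$, supported in some $[x_-,x_+]\subset(0,\infty)$, with $\int\lambda\,dw\ge\pi_k-\epsilon$ and $\sup_{Q\in\mathcal Q_k}\int v_Q\,dw\le\alpha-\epsilon'$ for some $\epsilon'>0$. Choose $b,d,\gamma_1$ so that $2b+\gamma_1+x_+/T<\epsilon'$, and take $\gamma_0$ from Lemma 2.

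Let $v_n(x)$ be the probability that $[U,U+x/J)$ contains no jump, with $U$ uniform on $(0,1)$. Given $x$, the grid step satisfies

$$\mathbb E\,\mathrm{FDP}=v_n(x)+O(1/J),\qquad \mathbb EW/J=\{1-v_n(x)\}/x+O(1/J). \tag{7}$$

Choose a block uniformly, and mark its slots independently with probabilities $p_i$. The law $\nu$ of the marked bin counts has $\mathfrak m(\nu)=(U_e(p))_e$. By Lemma 2, some law $\tilde\nu$ within $\gamma_1$ of $\nu$ has moments $\mathfrak m_*$. Thus $Q=Q_{\tilde\nu}\in\mathcal Q_k$.

The interval $[U,U+x/J)$ lies in a complete block except with probability at most $x_+/T+o(1)$, and its position in that block is uniform. If it contains no jump, every bin inside it has no marked slot. Under $Q$, the two partial bins at the ends of the corresponding interval contain a point with probability at most $2b$. Since $m\rho\to b$, it follows that

$$v_n(x)\le v_Q(x)+2b+\gamma_1+x_+/T+o(1),$$

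uniformly in the curve and in $x\le x_+$. Integrate against $w$ and use (7). ∎

### S.5 Proof of Theorem 1(ii)

Use the slots of (5) and the vector $\kappa$ of Lemma 1. Put

$$Z_i=\sigma^{-1}\sum_j\kappa_j\{Y_{in_0+j}-f_0(c_i+j/n)\},\qquad \mu'=\sigma^{-1}\delta\sum_j\kappa_j\psi_n\{j/(nh)\}.$$

For any $f\in\mathcal F$, these statistics are independent $N(u_i,1)$ for some $u_i$. Under (5), $u_i=\mu'\xi_i$.

On slot $i$, the function $f_0+\delta\psi_n\{(\cdot-c_i)/h\}$ is a jump of size $\delta$ plus a member of $\mathcal C(L)$. Lemma 1 therefore shows that

$$u_i\le\mu'-\{1-o(1)\}\mu\quad\text{whenever slot $i$ has no jump.} \tag{8}$$

Taking $f=f_0$ gives $\mu'\ge\{1-o(1)\}\mu$. The Cauchy–Schwarz inequality gives $\mu'\le\mu_n$. Hence $\mu'\sim\mu$.

*The scores.* Let $t=2\mu$ if $r\le\beta/3$, and $t=\mu(\beta+r)/(2r)$ otherwise. With $\varsigma=1/\log M$ and $F(u)=\exp\{-(u-t)^2/(2+2\varsigma)\}$, define

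$$G(u)=\Big(\frac u{\mu'}\Big)^2\frac{F(u)}{F(\mu')},\qquad G^+(u)=\{1+\varsigma^{-2}(u-\mu')^2\}\,G(u).$$

Both functions equal zero at $0$ and one at $\mu'$.

Let $\varphi_v$ be the $N(0,v)$ density. For $Z\sim N(u,1)$, we have $\mathbb E\varphi_\varsigma^{(j)}(Z-t)=\varphi_{1+\varsigma}^{(j)}(u-t)$. Thus $G(u_i)$ and $G^+(u_i)$ have unbiased estimators $X_i$ and $X_i^+$ that are linear combinations of $\varphi_\varsigma^{(j)}(Z_i-t)$, $0\le j\le4$. Their coefficients are at most $(\log M)^C/F(\mu')$ in absolute value. Since $(\varphi_\varsigma^{(j)})^2\le(\log M)^C\varphi_\varsigma$, both second moments are at most

$$M^{o(1)}F(u_i)/F(\mu')^2 .$$

For $|u_i|\ge1$ this is at most $M^{o(1)}G(u_i)/F(\mu')$. For $|u_i|<1$ it is at most $M^{o(1)}F(0)/F(\mu')^2$.

If $r\le\beta/3$, then $F(\mu')=M^{-r+o(1)}$, $F(0)=M^{-4r+o(1)}$ and $r\le\eta$. Otherwise $F(\mu')=M^{-\eta+o(1)}$ and $F(0)=M^{-\beta-\eta+o(1)}$. In both cases,

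$$1/F(\mu')\le M^{\eta+o(1)},\qquad F(0)/F(\mu')^2=\rho M^{\eta+o(1)}.$$

As $k\eta<\theta$, both sequences of scores are regular with $V=M^{\eta+o(1)}$, for every $f\in\mathcal F$.

Take the constants of Lemma 6 and $\gamma=\gamma_0/7$. Run the grid step if $\Delta(X)\le\gamma$ and $\Delta(X^+)\le\gamma$.

*Validity.* Write $a_i=G(u_i)$ and $a_i^+=G^+(u_i)$. If $\Delta(a)\vee\Delta(a^+)>2\gamma$, Lemma 5 shows that the check is passed with probability $o(1)$, uniformly.

Otherwise, put $p_i^0=(2a_i-a_i^+)_+\le a_i$. This vanishes unless $|u_i-\mu'|<\varsigma$. Hence $p_i^0\le1+o(1)$, and by (8) it vanishes on slots without jumps. For any list of slots,

$$0\le\prod a_i-\prod p_i^0\le\sum_j(a_j^+-a_j)\prod_{i\ne j}a_i\le\prod a_i^+-\prod a_i .$$

Thus $0\le U_e(a)-U_e(p^0)\le4\gamma$, and so $\Delta(p^0)\le6\gamma$. Dividing $p^0$ by $1+o(1)$ gives weights in $[0,1]$ with $\Delta(p)\le\gamma_0$. Lemma 6 bounds the FDR by $\alpha$.

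*Power.* Under (5), $a_i=a_i^+=\xi_i$. The law of large numbers gives $\Delta(\xi)\to0$ in probability. By Lemma 5, the check is passed with probability tending to one. Also $\mathbb Ev_n(x)\to e^{-x}$ and $J^*/J\to1$ in mean. By (7), the power tends to $\int\lambda\,dw\ge\pi_k-\epsilon$. ∎

### S.6 Proof of Theorem 2

**Part (i).** Under (5), each joint moment in Assumption 1 is an average of order $J$ finitely dependent variables with bounded variances. It therefore converges in probability to its Poisson value. By monotonicity, it suffices to consider intervals with rational endpoints.

A diagonal argument gives sets $\Omega_n$ of curves, with probability tending to one, such that every sequence $f_n\in\Omega_n$ satisfies Assumption 1. For a given valid procedure, choose $f_n\in\Omega_n$ with the smallest power and apply Theorem 1(i).

**Reduction for parts (ii) and (iii).** Use slots of length $A^2h$, so that $\rho=JA^2h=M^{-\beta+o(1)}$. Start them at an offset that is uniform over one block length. In part (iii), any fixed $b,d$ will do.

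Let $\varepsilon'$ be an independent standard normal vector, and put $\iota=(\log n)^{-1/4}$. The vectors

$$Y'=Y+\sigma\varepsilon'/\iota,\qquad Y''=Y-\sigma\iota\varepsilon'$$

are independent. This is the Gaussian form of sample splitting (Rasines and Young, 2023).

In each slot, consider the translates of $\pm\kappa$ that are supported in the slot and centered at every $\lfloor nh/A\rfloor$th design point. There are $O(A^3)$ of them. Let $\hat\kappa_i$ be the one with the largest inner product with $Y'$, and put

$$Z_i=\frac{\sigma^{-1}\langle\hat\kappa_i,Y''\rangle-\Gamma}{\sqrt{1+\iota^2}}.$$

Given $Y'$ and the offset, these are independent $N(u_i,1)$ variables. For every $f\in\mathcal F$, we have $u_i\le0$ on slots without jumps.

Suppose a slot contains exactly one jump, of size at least $\delta$ and at distance at least $2Ah$ from its ends. Some translate is centered within $h/A$ of this jump. By the Cauchy–Schwarz inequality, the displacement changes its response to a unit jump by at most $(nh/A+1)^{1/2}=o(\sigma\mu/\delta)$. By Lemma 1, the inner product of $f/\sigma$ with this translate, suitably signed, is at least $\Gamma+\{1-o(1)\}\mu$.

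The largest noise term in the slot's inner products with $Y'/\sigma$ is at most $(\log n)^{1/3}=o(\mu)$, with probability tending to one uniformly. On that event,

$$u_i\ge\{1-o(1)\}\mu. \tag{9}$$

Call a jump *good* if it is alone in its slot and (9) holds there. Assumption 1 has the following consequences.

(a) *$J^*/J\to1$ and $v_n(x)\to e^{-x}$.* Bounded moments of order $l$ imply that any interval of length $O(1/J)$ contains $O(J^{1/l})$ jumps, so the ends of $(0,1)$ are negligible. The claims follow from the first moment and from the method of moments, respectively.

(b) *All but $o_P(J)$ jumps are good.* By the second factorial moment, the number of pairs of jumps within distance $c/J$ is at most $CcJ+o(J)$ for each fixed $c>0$. Thus only $o(J)$ jumps share a slot. The random offset puts an expected fraction $o(1)$ of the jumps within $2Ah$ of a slot boundary. Now use (9).

(c) *The block averages of $\prod_j(K_j)_{e_j}$, formed from the true bin counts, tend to $b^{|e|}$ in probability, and the block average of $|K|^{2k}$ is $O_P(1)$.* The average over $l$ consecutive blocks starting at a uniform point has limiting mean $b^{|e|}$ and limiting variance $O(1/l)$. Since the offset is uniform, the average over all blocks has mean absolute deviation at most $O(l^{-1/2})+o(1)$ from $b^{|e|}$. Let $l\to\infty$. The second claim follows from the bounded moments.

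**Part (iii).** Report the slot centers as candidates. Apart from the two extreme ones, their cells are the slots. Apply the Benjamini–Hochberg procedure at level $\alpha$ to the $p$-values $\Phi(-Z_i)$ of the other slots.

These $p$-values are conditionally independent, and the null ones are stochastically at least uniform. The FDR is therefore at most $\alpha$ (Benjamini and Hochberg, 1995). Under Assumption 1, the $\{1-o_P(1)\}J$ good jumps have $p$-values at most $M^{-r+o(1)}$. For $r>\beta$, this is below the procedure's threshold for $J/2$ rejections, which is at least $\alpha\rho/2$. Hence $\mathrm{TPP}\to1$ in probability.

**Part (ii).** Fix a small $\zeta>0$ with $3\zeta\le e^{-6}$. Define $c$ by $c^2(1+20\zeta)=2\beta\log M$. Let $q=2\lceil\zeta c^2\rceil$ and $\ell=q/c\sim2\zeta c$. Define

$$G(u)=\frac1{C_0}\int_{-\infty}^u\phi(v-c)\,(1-e^{-v/c})^q\,dv,$$

where $C_0$ is chosen so that $G(\infty)=1$. Since $q$ is even, $G$ increases from zero to one. Integrating over $v\ge c$ shows that $C_0\ge\frac12(1-e^{-1})^q\ge2^{-q-1}$.

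*Behavior of $G$.* For $v=-cy\le0$, use $e^y-1\le ye^y$ and $q\le c^2/2$. For large $n$, this gives

$$G(0)\le2^qe^{-c^2/2}\sup_{y\ge0}y^qe^{-c^2y/2}\le e^{-c^2/2}(3\zeta)^q\le e^{-c^2(1+24\zeta)/2}=o(\rho). \tag{10}$$

The same estimate gives $C_0\le2$.

For $v\ge c$, we have $(1-e^{-v/c})^q\le(1-e^{-1})^qe^{\ell(v-c)}$. Hence

$$1-G(c+3\ell)\le2e^{\ell^2/2}\Phi(-2\ell)\to0 .$$

As $3\ell\le7\zeta c$ for large $n$, (9) implies $G(u_i)\to1$ whenever

$$r>r_k':=\beta\,\frac{(1+7\zeta)^2}{1+20\zeta}.$$

Our restriction on $\zeta$ ensures that $r_k'<\beta$.

*The scores.* Expanding the $q$th power shows that $a_i=G(u_i)$ has the unbiased estimator

$$X_i=\frac1{C_0}\sum_{j=0}^q(-1)^j\binom qj e^{-j+j^2/(2c^2)}I_{\{Z_i>c-j/c\}} .$$

It is bounded by $2^{2q+1}$ and vanishes for $Z_i\le c-\ell$. Thus $\mathbb EX_i^2\le2^{4q+2}\Phi(u_i-c+\ell)$. We compare this bound with $G(u)+\rho$ in three ranges.

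- If $u\le\ell+1$, then $\Phi(u-c+\ell)\le e^{-(c-2\ell-1)^2/2}\le\rho\,e^{O(\zeta c^2)}$.
- If $\ell+1\le u\le c$, integration over $[u-1,u]$ gives $G(u)\ge\frac12\zeta^q\phi(c-u+1)$. Also $\Phi(u-c+\ell)\le e^{O(\zeta c^2)}\phi(c-u+1)$.
- If $u\ge c$, then $G(u)\ge G(c)\ge\frac12\zeta^q\phi(1)$.

The implied constants are absolute. Hence the moment bound in (6) holds with $V=M^{O\{\zeta\log(1/\zeta)\}}$. Choose $\zeta$, depending only on $k$ and $\theta$, so small that $V^k=o(J)$. Run the procedure of Section 3.2 with the constants of Lemma 6 and $\gamma=\gamma_0/3$.

*Validity.* Condition on $Y'$ and the offset. If $\Delta(a)>2\gamma$, Lemma 5 shows that the check is passed with probability $o(1)$, uniformly. Otherwise, let $p_i=a_i$ on slots with a jump and $p_i=0$ elsewhere. By (10), the removed weights total $o(1)$ in each block. Since all $U_e(a)$ are bounded, $\Delta(p)\le2\gamma+o(1)\le\gamma_0$, and Lemma 6 applies.

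*Power.* Let $r>r_k'$ and suppose Assumption 1 holds. By (b), the fraction of blocks containing a jump that is not good is $o_P(1)$. By (c), (10) and the Cauchy–Schwarz inequality, these blocks contribute $o_P(1)$ both to $U_e(a)$ and to the true factorial moments.

In each remaining block, every jump has its own slot with weight $1-o(1)$, and the other weights total $o(1)$. Thus $\Delta(a)\to0$ in probability by (c). By Lemma 5, the check is passed with probability tending to one. By (a) and (7), the power tends to $\int\lambda\,dw\ge\pi_k-\epsilon$. This proves (ii).

The final assertions of the theorem follow from (i), (ii) and Proposition 1. ∎
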